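# The price of a single ranking for error rate control in multiclass mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite mixture model with $K$ classes of interest, the optimal rule for controlling the multiclass false discovery rate (MFDR) sorts the observations in an order that depends on the nominal level. We ask how much is lost when one ranking must serve all levels $\alpha\le\bar\alpha$, as is required for reporting q-values. The answer depends on $\kappa=\min\{K,1/(1-\bar\alpha)\}$. It is first shown that every model admits a ranking whose multiclass false negative rate is at most $2-1/\kappa$ times the optimal one at all levels simultaneously, and that no factor below $4/(3+\kappa^{-1/2})$ can be guaranteed. By contrast, ranking by the maximal posterior probability may lose a factor $K$ at any level. In terms of power, the best factor that can be guaranteed is unbounded, and is shown to be $(1+o(1))\log\kappa/\log\log\kappa$. The same sharp rate is obtained for weighted false discovery rate control.

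## 1 Introduction

Let $X$ be an observation from a known mixture $f=\sum_{p=1}^P\pi_pf_p$, with unobserved label $Z$ and posterior probabilities $\tau_p(x)=\mathbb P(Z=p\mid X=x)$. Only the first $K$ classes are of interest, and we write

$$t(x)=\max_{k\le K}\tau_k(x),\qquad s(x)=\sum_{k\le K}\tau_k(x).$$

Mary-Huard, Perduca, Martin-Magniette and Blanchard (2021) studied rules that either assign $x$ to a class of interest or abstain. They minimized the multiclass false negative rate (MFNR) subject to $MFDR\le\alpha$. Apart from degenerate cases, their solution applies the Maximum A Posteriori (MAP) rule, restricted to the classes of interest, on a sublevel set of

$$\frac{1-\alpha-t(x)}{s(x)}.\tag{1}$$

When $K=1$ or $K=P$, criterion (1) sorts the observations by decreasing $t$. When $1<K<P$ the order depends on $\alpha$, and a point classified at one level may be left unclassified at a more lenient level. This is inconvenient, since one often wishes to publish a single list with a q-value for each observation (Storey, 2003) and leave the choice of the level to the reader.

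Level-dependent rankings have been noticed elsewhere. For the ordinary marginal FDR, the local false discovery rate gives a ranking that is optimal at every level (Sun and Cai, 2007). Basu et al. (2018) showed that no such ranking need exist when decisions are weighted, and this is the observation closest to our subject. Related questions arise in ranking and selection (Henderson and Newton, 2016; Gu and Koenker, 2023; Gang et al., 2023). Recent oracle rules for selective classification are derived for one fixed level (Solomon et al., 2026). To our knowledge, the loss incurred by the *best* single ranking has not been quantified, either for the MFDR or for the weighted FDR.

Nested solutions to a family of optimization problems are the subject of incremental optimization. Its general tool is randomized doubling (Chrobak et al., 2008; Lin et al., 2010), which would give a factor $e$ for the MFNR. For packing problems with value densities in $[1,\kappa]$, the classical guarantee is $1+\log\kappa$, as in the online knapsack problem (Zhou et al., 2008). In this article we improve on both. For the MFNR we obtain the factor $1+\min\{\bar\alpha,1-1/K\}$, whose excess over 1 is optimal up to a constant. For the power we obtain $\log\kappa/\log\log\kappa$, with the optimal leading constant.

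Section 2 defines nested families and their price. The main results are stated in Section 3. Section 4 applies them to finite samples and to weighted multiple testing, and Section 5 discusses what remains open. Proofs are given in the appendices.

## 2 Definitions

### 2.1 Classification rules and error rates

A *rule* is a measurable function $\phi:\mathcal X\to[0,1]$. With probability $\phi(x)$, point $x$ is assigned to its most probable class of interest. Otherwise it is not classified. Writing $t,s,\phi$ for $t(X),s(X),\phi(X)$, one has

$$MFDR(\phi)=\frac{\mathbb E[(1-t)\phi]}{\mathbb E[\phi]},\qquad MFNR(\phi)=\mathbb E[s(1-\phi)],\qquad Pow(\phi)=\mathbb E[s\phi],$$

with $0/0=0$. The power $Pow(\phi)$ is the probability that an observation belongs to a class of interest and is classified. Throughout, $\beta=1-\alpha$. A rule is *feasible at level $\alpha$* if $MFDR(\phi)\le\alpha$, that is, if

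$$\mathbb E[(\beta-t)\phi]\le0.\tag{2}$$

The optimal values over feasible rules are denoted $MFNR^*(\alpha)$ and $Pow^*(\alpha)$. The two criteria have the same optimal rules, but approximating one within a given factor does not approximate the other within that factor.

The only property of the model that we use is

$$0\le t\le s\le\min\{1,Kt\}.\tag{3}$$

Conversely, for $K\ge2$, every finitely supported law of $(t,s)$ satisfying (3) comes from a mixture with $P=K+1$. Take $X$ uniform on $[0,1]$, let $(t,s)$ be piecewise constant with the given law, and set $\tau_1=t$, $\tau_2=\dots=\tau_K=(s-t)/(K-1)$ and $\tau_{K+1}=1-s$. Our examples are specified in this way, with masses given up to normalization. Points with $t=s=1$ are called *sure points*.

### 2.2 Nested families

Fix a largest level $\bar\alpha\in(0,1)$, and set

$$\beta_0=1-\bar\alpha,\qquad\kappa=\min\{K,1/\beta_0\}.$$

**Definition 2.1.** A *nested family* is a collection $(\phi_\alpha)_{0\le\alpha\le\bar\alpha}$ of rules, nondecreasing in $\alpha$, such that each $\phi_\alpha$ is feasible at level $\alpha$.

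A nested family amounts to a randomized q-value. Attach an independent uniform variable $U$ to each observation, and let $q=\inf\{\alpha:U<\phi_\alpha(X)\}$. The observation is then classified at every level above $q$ and at no level below it.

**Definition 2.2.** The price $\rho_{FN}(K,\bar\alpha)$ is the infimum of the numbers $\rho$ such that every mixture model with $K$ classes of interest admits a nested family with

$$MFNR(\phi_\alpha)\le\rho\,MFNR^*(\alpha)\quad\text{for all }\alpha\le\bar\alpha.$$

The price $\rho_{Pow}(K,\bar\alpha)$ is defined in the same way from the condition $Pow^*(\alpha)\le\rho\,Pow(\phi_\alpha)$.

## 3 Nested classification rules

### 3.1 Two explicit rankings

Any criterion $\xi(x)$ generates a nested family: at level $\alpha$, take the largest feasible rule of the form $I_{\{\xi<\theta\}}+uI_{\{\xi=\theta\}}$ with $u\in[0,1]$. The choice $\xi=-t$ gives the thresholded MAP rule with its threshold calibrated to the nominal level. We call it the *MAP family*.

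**Proposition 1.**

*(i) The MAP family satisfies $MFNR(\phi_\alpha)\le K\,MFNR^*(\alpha)$ and $Pow^*(\alpha)\le\kappa\,Pow(\phi_\alpha)$. For every $\alpha\in(0,1)$, the factor $K$ cannot be improved.*

*(ii) The family generated by*

$$\xi=\begin{cases}(\beta_0-t)/s&\text{if }t\le\beta_0,\\ \beta_0-t&\text{if }t>\beta_0,\end{cases}\tag{4}$$

*with $\xi=+\infty$ when $s=0$, is within a factor $1/(1-\bar\alpha)$ of the optimum, in both MFNR and power, at every level $\alpha\le\bar\alpha$.*

The proof is in Appendix A. Criterion (4) is criterion (1) at the most lenient level, except that the points with $t>\beta_0$ are sorted by $t$.

### 3.2 Price in terms of MFNR

The bounds of Proposition 1 deteriorate when $K$ and $\bar\alpha$ are both large. For the MFNR, a ranking adapted to the model avoids this.

**Proposition 2.** *For all $K\ge1$ and $\bar\alpha\in(0,1)$,*

$$\frac{4}{3+\kappa^{-1/2}}\ \le\ \rho_{FN}(K,\bar\alpha)\ \le\ 2-\frac1\kappa.$$

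*Moreover, every model admits a nested family with factor $2-1/\kappa$.*

In particular, $\rho_{FN}-1$ lies between $\frac18\min\{\bar\alpha,1-1/K\}$ and $\min\{\bar\alpha,1-1/K\}$. For $K\ge2$, no ranking can therefore be exactly optimal in general, however small $\bar\alpha$ is. Yet the best ranking always loses less than a factor 2, whatever the number of classes.

The proof is in Appendix B. The upper bound combines duality with a pooling of adjacent levels, in the manner of isotonic regression (Barlow et al., 1972). The lower bound is a rent-or-buy dilemma of the kind familiar in online computation (Karlin et al., 1994).

### 3.3 Price in terms of power

**Proposition 3.** *As $\kappa\to\infty$, uniformly in $K$ and $\bar\alpha$,*

$$\rho_{Pow}(K,\bar\alpha)=(1+o(1))\,\frac{\log\kappa}{\log\log\kappa}.$$

The proof is in Appendix C, and the rate can be understood as follows. Constraint (2) is a knapsack: points with $t>\beta$ provide a budget, and the others consume it. A nested family must go on paying for the points that it classified at stricter levels. We show that it is essentially enough to retain about $\log\kappa/\log L$ optimal solutions, each costing one budget, and that interpolating between them costs $L$ further budgets. The rate results from optimizing over $L$.

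## 4 Applications

### 4.1 q-values for a sample

Since the upper bounds only use (3), they apply to the empirical law of the pairs $(t_i,s_i)=(t(X_i),s(X_i))$. The error rates are then the averages of posterior probabilities by which the MFDR and MFNR are estimated.

For levels $\alpha_1<\dots<\alpha_J\le\bar\alpha$, let $C_j$ be the smallest value of $\sum_is_i(1-\phi(X_i))$ at level $\alpha_j$, obtained by sorting according to (1). The best nested family on these levels solves the linear program

$$\min\rho\quad\text{subject to}\quad 0\le h_{i1}\le\dots\le h_{iJ}\le1,\quad \sum_i(1-\alpha_j-t_i)h_{ij}\le0,\quad\sum_is_i(1-h_{ij})\le\rho\,C_j.$$

Its value is at most $2-1/\kappa$ for every dataset.

For instance, take $K=2$ and $\bar\alpha=0.1$, the values used in the methylation study of Mary-Huard et al. (2021). The program increases the estimated MFNR by at most 10% at each level, and criterion (4) increases it by at most 11.2%. In the worst case, the MAP family doubles it.

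### 4.2 Weighted false discovery rate

Basu et al. (2018) consider finitely many hypotheses with local false discovery rates $\mathrm{Lfdr}_i$ and positive weights $a_i,b_i$. The decisions $\delta_i$ are chosen to maximize

$$ETP=\mathbb E\sum_ib_i(1-\mathrm{Lfdr}_i)\delta_i\qquad\text{subject to}\qquad\mathbb E\sum_ia_i(\mathrm{Lfdr}_i-\alpha)\delta_i\le0.$$

They showed that the optimal ranking depends on $\alpha$. The next result gives the cost of removing this dependence.

**Proposition 4.** *Fix any $\bar\alpha\in(0,1)$, and consider all such problems with fixed weights satisfying $1\le b_i/a_i\le\kappa$. The best factor within which a nested family of randomized decisions can be guaranteed to approach the optimal $ETP$ at all levels $\alpha\le\bar\alpha$ is $(1+o(1))\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.*

The proof is in Appendix D.

## 5 Discussion

At usual nominal levels, q-values for the MFDR cost little, provided that they are not computed from the maximal posterior probability alone. Criterion (4) requires a single sort and has a relative loss of order $\bar\alpha$, which is the best possible order for the MFNR. A large loss of power in a mixture model requires both many classes of interest and levels close to 1. With decision weights, it can occur at arbitrarily small levels.

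The whole phenomenon comes from the fact that the MFNR credits an observation of interest as soon as it is classified. If only correct classifications are credited, the MAP family is optimal at every level, as inequality (5) below shows.

We have not determined the exact value of $\rho_{FN}$. Its supremum lies in $[4/3,2]$, and we conjecture that it equals $4/3$. All our results assume known posterior probabilities, and the effect of estimating them was not studied.

## Appendix A: Proof of Proposition 1

The randomized sublevel sets of a criterion form a chain, continuously parametrized by $\mathbb E[\phi]\in[0,1]$. A largest feasible one therefore exists, and it satisfies (2) with equality unless it equals 1 almost surely. Below, $\phi$ denotes this rule and $\phi'$ denotes any feasible rule at the same level.

**(i)** The threshold rule on $t$ with the same expectation as $\phi'$ has a value of $\mathbb E[t\,\cdot]$ at least as large as that of $\phi'$. It is therefore feasible, and so it is dominated by $\phi$. Hence

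$$\mathbb E[t\phi']\le\mathbb E[t\phi].\tag{5}$$

Together with (2) and (3), this gives

$$MFNR(\phi)\le K\,\mathbb E[t(1-\phi)]\le K\,\mathbb E[t(1-\phi')]\le K\,MFNR(\phi'),$$

$$Pow(\phi')\le\min\{K\,\mathbb E[t\phi'],\mathbb E[\phi']\}\le\kappa\,\mathbb E[t\phi']\le\kappa\,Pow(\phi).$$

For sharpness, let $K\geq 2$ and let $\delta>0$ be small. Put mass 1 on type A, with $t=s=\delta+\delta^2$, mass 1 on type B, with $(t,s)=(\delta,K\delta)$, and mass $(\beta-\delta)/\alpha$ on sure points. Leaving out A is feasible and costs $\delta+\delta^2$. The MAP family classifies only a fraction $\delta^2/(\beta-\delta)$ of B, and so costs $K\delta(1-o(1))$ as $\delta\to0$.

**(ii)** Let $\Delta=\beta-\beta_0\geq 0$, so that $\{t\ge\beta\}=\{\xi+\Delta\le0\}$. We claim that, when $t\le\beta$ and $s>0$,

$$\xi+\Delta\ \le\ \frac{\beta-t}{s}\ \le\ \frac{\xi+\Delta}{\beta_0}.\tag{6}$$

If $t>\beta_0$, this follows from $\xi+\Delta=\beta-t$ and $\beta_0\le s\le1$. If $t\le\beta_0$, the middle term equals $\xi+\Delta/s$, which gives the lower bound. Moreover $\beta_0=t+\xi s\le(1+\xi)s$, so $\xi+\Delta/s\le(\beta\xi+\Delta)/\beta_0$, which gives the upper bound.

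The rule $\phi$ equals 1 on $\{t\ge\beta\}$. It is optimal if $MFNR(\phi)=0$. It is also optimal if $\mathbb P(t>\beta)=0$, since feasible rules then vanish on $\{t<\beta\}$.

In all other cases, (2) holds with equality and the threshold $\theta$ satisfies $0<c:=\theta+\Delta<\infty$. By (6), one has $\beta-t\ge cs$ where $\phi<1$, and $\beta-t\le cs/\beta_0$ where $\phi>0$. Since $\mathbb E[(\beta-t)(\phi'-\phi)]\le0$, we get

$$\mathbb E[s(\phi'-\phi)_+]\le\mathbb E[s(\phi-\phi')_+]/\beta_0.$$

Consequently

$$\mathbb E[s(\phi'-\phi)]\le\Big(\frac1{\beta_0}-1\Big)\mathbb E[s(\phi-\phi')_+]\le\Big(\frac1{\beta_0}-1\Big)\min\{MFNR(\phi'),Pow(\phi)\}.$$

The left-hand side equals both $MFNR(\phi)-MFNR(\phi')$ and $Pow(\phi')-Pow(\phi)$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Upper bound

Let $\rho=2-1/\kappa$. We first consider finitely many levels $\beta_0\le\beta_1<\dots<\beta_n\le1$, and write $C_j=MFNR^*(1-\beta_j)$. We look for rules $h_1\ge\dots\ge h_n$ such that

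$$\mathbb E[s(1-h_j)]-\rho C_j\le0,\qquad\mathbb E[(\beta_j-t)h_j]\le0\qquad(1\le j\le n).$$

The nonincreasing sequences of rules form a convex, weakly compact subset of $(L^2)^n$. The vectors of left-hand sides therefore form a compact convex subset of $\mathbb R^{2n}$. If this set misses the nonpositive orthant, strict separation gives $a_j,b_j\ge0$ such that

$$\mathbb E\sum_j\big[a_js(1-h_j)+b_j(\beta_j-t)h_j\big]>\rho\sum_ja_jC_j\qquad\text{for all rules }h_1\ge\dots\ge h_n.\tag{7}$$

By compactness we may perturb the coefficients so that they are all positive. We now construct a sequence that violates (7).

*Step 1: pooling the levels.* For $\theta>0$ let

$$S(\theta)=\min\{1,K\theta\},\qquad e_j(\theta)=\frac{\beta_j-\theta}{S(\theta)}.$$

Each $e_j$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. For $i\le k$, the function

$$D_{ik}(\theta)=\sum_{j=i}^k\big(b_je_j(\theta)-a_j\big)$$

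therefore has a unique root. Starting from $i=1$, choose $k\ge i$ for which this root is smallest. Call $I=\{i,\dots,k\}$ a *block*, denote the root by $\theta_I$, and repeat from $k+1$.

By construction, $D_{ik'}(\theta_I)\ge0$ for every $k'\ge i$, with equality at $k'=k$. This has three consequences.

- Taking $k'=i$ gives $\theta_I<\beta_i$. Thus $\lambda_j:=e_j(\theta_I)>0$ for all $j\in I$.
- Taking $k'$ at the end of the next block $I'$ gives $D_{k+1,k'}(\theta_I)\ge0$. Thus $\theta_{I'}\ge\theta_I$.
- Summation by parts gives, for every nondecreasing sequence $(g_j)$,

$$\sum_{j\in I}b_j\lambda_jg_j\le\sum_{j\in I}a_jg_j.\tag{8}$$

*Step 2: two pointwise properties.* Fix a point with $s>0$, and set $r_j=(\beta_j-t)/(s\lambda_j)$. For $j$ in a block with parameter $\theta$, one has $r_j=F_\theta(\beta_j)$, where

$$F_\theta(\beta)=\frac{S(\theta)}{s}\cdot\frac{\beta-t}{\beta-\theta},\qquad\beta>\theta.$$

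If $t\le\theta$, then $s\le S(t)\le S(\theta)$ by (3), so $F_\theta\ge1$. If $t>\theta$, then $F_\theta$ is increasing.

(a) *If $r_k\ge1$, then $r_j\ge1$ for all $j\ge k$.* Let $\theta$ be the parameter of the block of $k$. In both cases above, $F_\theta(\beta_j)\ge1$. The block parameters are nondecreasing, so $0<\lambda_j\le e_j(\theta)$, and hence $r_j\ge F_\theta(\beta_j)\geq 1$.

(b) *If $r_i<1$ at the first index $i$ of a block, then $(r_j)$ is increasing and bounded by $\kappa$ on that block.* Here necessarily $t>\theta$. This gives the monotonicity, and also $r_j\le S(\theta)/s\le K\theta/t\le K$. Using $r_i<1$ and $s\ge t\ge S(\theta)t$, we further obtain

$$s(1-\theta)=s(\beta_i-\theta)+s(1-\beta_i)\ge S(\theta)\big[\beta_i-t+t(1-\beta_i)\big]=S(\theta)\,\beta_i(1-t).$$

Hence $r_j\le F_\theta(1)\le1/\beta_i\le1/\beta_0$.

*Step 3: the sequence of rules.* Call a block *active* at the given point if $r_i<1$ at its first index. Set

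$$h_j=\frac1{\max\{1,r_j\}}\ \text{ on active blocks},\qquad h_j=0\ \text{ on the other blocks}.$$

By (a), the active blocks come first, and $h_j=1$ on all of them except possibly the last. By (b), $(h_j)$ is then nonincreasing.

On an active block $I$, the sequence $r_jh_j=\min\{1,r_j\}$ is nondecreasing. By (8),

$$\sum_{j\in I}\big[a_j(1-h_j)+b_j\lambda_jr_jh_j\big]\le\sum_{j\in I}a_j\big[1-h_j+\min\{1,r_j\}\big]\le\sum_{j\in I}a_j\min\{\rho,r_j\}.$$

For the last inequality, the bracket equals $r_j$ if $r_j\le1$, and it equals $2-1/r_j\le\min\{\rho,r_j\}$ if $1<r_j\le\kappa$. The inequality between the two extreme terms also holds on the other blocks, where $h_j=0$ and $r_j\ge1$.

Multiplying by $s$ and summing over the blocks gives

$$\sum_j\big[a_js(1-h_j)+b_j(\beta_j-t)h_j\big]\le\sum_ja_j\min\Big\{\rho s,\frac{\beta_j-t}{\lambda_j}\Big\}.\tag{9}$$

At points with $s=0$ we set $h_j=0$, and both sides of (9) vanish. Finally, any rule $\phi$ feasible at level $1-\beta_j$ satisfies

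$$\mathbb E\min\Big\{\rho s,\frac{\beta_j-t}{\lambda_j}\Big\}\le\mathbb E\Big[\rho s(1-\phi)+\frac{\beta_j-t}{\lambda_j}\phi\Big]\le\rho\,MFNR(\phi).$$

The right-hand side of (9) thus has expectation at most $\rho\sum_ja_jC_j$, which contradicts (7).

*Step 4: all levels.* The families of rules indexed by $[0,\bar\alpha]$ that are nondecreasing in the almost sure order form a compact set for the product of the weak topologies. The two requirements at any one level define a closed subset. Finitely many of these subsets intersect, since a solution for finitely many levels extends to a step function of $\alpha$. Hence they all intersect.

To make the resulting family monotone everywhere, let $Q$ be a countable dense subset of $[0,\bar\alpha]$ containing the endpoints and the discontinuities of $\alpha\mapsto\mathbb E[\phi_\alpha]$. Replacing $\phi_\alpha$ by $\sup\{\phi_q:q\in Q,\ q\le\alpha\}$ changes each rule only on a null set.

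### B.2 Lower bound

The case $K=1$ is trivial, so let $r=\kappa^{-1/2}<1$. For small $\delta>0$, consider

$$\beta_1=r^2+(2-r)\delta,\qquad\beta_2=r^2+(2+r)\delta,$$

which lie in $(\beta_0,1)$. The following model satisfies (3).

| Type | $t$ | $s$ | Mass |
|---|---|---|---|
| A | $\beta_1-r^2\delta$ | $\beta_1-r^2\delta$ | $(2+r)/r^2$ |
| B | $r^2$ | $1$ | $1$ |
| sure | $1$ | $1$ | $(2+r)\delta/(1-\beta_2)$ |

Leaving out B is feasible at $\beta_1$ and costs 1. Leaving out A is feasible at $\beta_2$ and costs $2+r+o(1)$ as $\delta\to0$. The two optimal MFNRs thus sum to at most $3+r+o(1)$.

Consider a nested family, and let $y_j$ and $x_j$ be the fractions of A and B that it leaves out at $\beta_j$. Nestedness gives $x_1\le x_2$. Since $\beta_2$ exceeds the value of $t$ on A by $r(2+r)\delta$, constraint (2) at the two levels implies

$$(2+r)y_1\ge(2-r)(1-x_1)-o(1),\qquad(2+r)y_2\ge2+r-rx_2.$$

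The MFNR at $\beta_j$ is at least $x_j+(2+r)y_j-o(1)$. The two MFNRs therefore sum to at least

$$4+(1-r)(x_2-x_1)-o(1)\ \ge\ 4-o(1).$$

Hence $\rho_{FN}\ge4/(3+r)$. ∎

## Appendix C: Proof of Proposition 3

### C.1 Two lemmas

In this subsection, $\kappa\geq 1$ is arbitrary, integrals are taken against a finite nonzero measure $\nu$, and $v$ is a measurable function with values in $\{0\}\cup[1,\kappa]$. We fix $L>1$ and set $N=\lceil\log(2\kappa)/\log L\rceil$.

**Lemma 1.** *Let $d\ge0$ be integrable, and let $B:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing with $B(0)>0$. Define*

$$V(g)=\sup\Big\{\int v\phi\ :\ 0\le\phi\le1,\ \int(g+d)\phi\le B(g)\Big\}.$$

*There exist functions $0\le u_g\le N+1$, nonincreasing in $g\ge0$, such that*

$$\int vu_g\ge V(g),\qquad\int(g+d)u_g\le(N+L+1)B(g).$$

*Proof.* Let $\sigma_i=\kappa L^{-i}$ for $0\le i\le N$, so that $\sigma_N\le1/2$. For $i\ge1$ and $g>0$, set

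$$A_i(g)=\{v\ge\sigma_i(1+d/g)\},\qquad w_i(g)=\int_{A_i(g)}(g+d).$$

The quantity $w_i(g)$ is nondecreasing in both $g$ and $i$. It tends to 0 as $g\to0$, because $g+d\le g\kappa/\sigma_i$ on $A_i(g)$. Let $g_0=\infty$ and $g_i=\sup\{g>0:w_i(g)\le B(g)\}$. Then $g_0\ge g_1\ge\dots\ge g_N>0$.

Suppose that $g_i<\infty$. Letting $g$ tend to $g_i$ from each side shows that there is a function $\chi_i$ with

$$I_{\{v>\sigma_i(1+d/g_i)\}}\le\chi_i\le I_{\{v\ge\sigma_i(1+d/g_i)\}},\qquad\int(g_i+d)\chi_i=B(g_i).\tag{10}$$

By the Neyman–Pearson lemma, $\int v\chi_i=V(g_i)$.

If $g_i=\infty$, then $\nu(v>\sigma_i)=0$. This is clear for $i=0$, and for $i\ge1$ it follows from $g\,\nu(A_i(g))\le B(0)$ for all $g$. We then set $\chi_i=0$, and the first inequality of (10) still holds almost everywhere. In both cases,

$$\int(g+d)\chi_i\le B(g)\qquad\text{whenever }g\le g_i.\tag{11}$$

*Case $g_{i+1}<g\le g_i$ with $0\le i<N$.* Set

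$$u_g=\sum_{j=1}^i\chi_j+y(g)\chi_{i+1},\qquad y(g)=\min\Big\{1,\frac{\sigma_iB(g)}{g\,V(g_{i+1})}\Big\},$$

with $y=0$ if $V(g_{i+1})=0$. Where $\chi_i<1$, one has $v\le\sigma_i(g+d)/g$. Hence

$$V(g)\le\int v\chi_i+\sigma_iB(g)/g.$$

Since also $V(g)\le V(g_{i+1})$, it follows that $V(g)\le\int v\chi_i+y(g)V(g_{i+1})\le\int vu_g$.

Where $\chi_{i+1}>0$, one has $g+d\le gv/\sigma_{i+1}$. Hence

$$y(g)\int(g+d)\chi_{i+1}\le\frac{y(g)\,g\,V(g_{i+1})}{\sigma_{i+1}}\le L\,B(g).$$

With (11), this gives $\int(g+d)u_g\le(N+L)B(g)$.

*Case $0\le g\le g_N$.* Let $\eta_g$ maximize $\int v\eta$ among the functions $0\le\eta\le I_{\{d\ge g_N\}}$ with $\int d\,\eta\le B(g)$. It is obtained by sorting according to $v/d$, and so it can be chosen nonincreasing in $g$. Set $u_g=\sum_{j=1}^N\chi_j+\eta_g$.

Since $\sigma_N\le1/2$, we have $\chi_N=1$ almost everywhere on $\{v>0,\ d<g_N\}$. Hence $\int vu_g\ge V(g)$. On the support of $\eta_g$ one has $g+d\le2d$, so (11) gives $\int(g+d)u_g\le(N+2)B(g)$.

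On each interval, $y$ is nonincreasing and at most 1. The whole family $(u_g)$ is therefore nonincreasing. ∎

**Lemma 2.** *Let $z$ be integrable and bounded above. Call a function $0\le\phi\le1$ $\omega$-feasible if $\int(\omega-z)\phi\le0$. For an integer $m\ge2$, let*

$$R=(N+L+1)(1+4/m)+m2^m.$$

*There exist $\omega$-feasible functions $\phi_\omega$, nonincreasing in $\omega\in\mathbb R$, such that $\int v\phi\le R\int v\phi_\omega$ for every $\omega$-feasible $\phi$.*

*Proof.* Let $G(\omega)=\int(z-\omega)_+$. Every $\omega$-feasible $\phi$ satisfies

$$\int(\omega-z)_+\phi\le G(\omega).\tag{12}$$

Conversely, (12) implies feasibility when $\phi=1$ on $\{z\ge\omega\}$. If $G(\omega)=0$, we take $\phi_\omega=I_{\{z\ge\omega\}}$, which is optimal.

The function $G$ is continuous, tends to $+\infty$ at $-\infty$, and is strictly decreasing until it vanishes. We can therefore define an increasing sequence $(c_k)_{k\in\mathbb Z}$ by $G(c_k)=2^{-k}$.

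*One reference level.* Fix $k$, and apply Lemma 1 with $d=(c_k-z)_+$ and $B(g)=G(c_k+\frac m{m-1}g)$. For $\omega\ge c_k$, set

$$g=\frac{m-1}{m}(\omega-c_k),\qquad H=\Big\{z-c_k>\frac{\omega-c_k}m\Big\},\qquad u^k_\omega=u_g+I_H.$$

Then $B(g)=G(\omega)$, and $u^k_\omega$ is nonincreasing in $\omega$ and at most $N+2$. Outside $H$ one has $\omega-z\ge g+d$. By (12), every $\omega$-feasible $\phi$ thus satisfies

$$\int v\phi\le V(g)+\int_Hv\le\int vu^k_\omega.\tag{13}$$

Moreover, $(\omega-z)_+\le\frac m{m-1}(g+d)$ everywhere, and $(\omega-z)_+\le m(z-c_k)$ on $H$. Hence

$$\int(\omega-z)_+u^k_\omega\le\frac m{m-1}(N+L+1)G(\omega)+m2^{-k}.\tag{14}$$

At $\omega=c_k$, the set $H$ equals $\{z>c_k\}$, on which $d=0$. For every $\omega'<c_k$ one has $(\omega'-z)_+\le d$, so

$$\int(\omega'-z)_+u^k_{c_k}\le(N+L+1)2^{-k}.\tag{15}$$

*Averaging over shifted grids.* This step borrows the random shift of the doubling method. Let $G(\omega)>0$. For each $p\in\{0,\dots,m-1\}$, let $k\equiv p\pmod m$ be the index with $c_k\le\omega<c_{k+m}$, and set

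$$U^p_\omega=u^k_\omega+\sum_{l\ge1}u^{k+lm}_{c_{k+lm}}.$$

This $[0,\infty]$-valued function is nonincreasing in $\omega$. Define

$$\phi_\omega=\max\Big\{I_{\{z\ge\omega\}},\ \frac1m\sum_{p=0}^{m-1}\min\{1,U^p_\omega/R\}\Big\},$$

which is also nonincreasing in $\omega$. Since $u^k_\omega\le N+2\le R$, inequality (13) gives $\int v\phi\le R\int v\phi_\omega$.

It remains to check (12). In (14) one has $2^{-k}=2^mG(c_{k+m})\le2^mG(\omega)$. As $p$ and $l$ vary, the indices $k+lm$ run exactly once through the integers $j$ with $2^{-j}<G(\omega)$, and these powers of 2 sum to at most $2G(\omega)$. By (14) and (15),

$$R\int(\omega-z)_+\phi_\omega\le\Big[(N+L+1)\Big(\frac m{m-1}+\frac2m\Big)+m2^m\Big]G(\omega)\le R\,G(\omega).\qquad∎$$

### C.2 Upper bound

Take $L=\log\kappa/(\log\log\kappa)^2$ and $m=\lceil\frac12\log_2\log\kappa\rceil$. Then $R=(1+o(1))\log\kappa/\log\log\kappa$.

Suppose that $\kappa=K$. Points with $t=0$ have $s=0$ and can be left unclassified. On $\{t>0\}$, apply Lemma 2 with

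$$d\nu=t\,d\mathbb P,\qquad z=-1/t,\qquad\omega=-1/\beta,\qquad v=s/t\in[1,K].\tag{16}$$

Here $\int(\omega-z)\phi\,d\nu=\mathbb E[(\beta-t)\phi]/\beta$ and $\int v\phi\,d\nu=Pow(\phi)$. Hence $\rho_{Pow}\le R$.

Suppose that $\kappa=1/\beta_0$. Apply Lemma 2 with $\nu=\mathbb P$, $z=t$, $\omega=\beta$ and $v=(s/\beta_0)I_{\{s\ge\beta_0\}}$. Let $(\phi^1_\alpha)$ be the resulting family, and let $(\phi^2_\alpha)$ be the MAP family. We have $\beta_0v\le s\le\beta_0v+\beta_0$. By (2) and (5), every rule $\phi$ feasible at level $\alpha\le\bar\alpha$ therefore satisfies

$$Pow(\phi)\le\beta_0\mathbb E[v\phi]+\mathbb E[t\phi]\le R\,Pow(\phi^1_\alpha)+Pow(\phi^2_\alpha).$$

The nested family $(R\phi^1_\alpha+\phi^2_\alpha)/(R+1)$ shows that $\rho_{Pow}\le R+1$.

### C.3 Lower bound

For large $\kappa$, set

$$x=\log\kappa,\qquad h=\sqrt{\log\log\kappa},\qquad n=\Big\lfloor\frac{\log\kappa}{\log\log\kappa}\Big\rfloor,\qquad t_0=\frac2\kappa.$$

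Then $x\ge nh^2$ and $x^{n-1}\le\kappa/2$. Let $\delta>0$ be small. Below, $o(\cdot)$ refers to $\delta\to0$ with $\kappa$ fixed.

The model has sure points of mass $1/(1-t_0)$, and types $j=1,\dots,n$ with

$$t_j=t_0-h\delta^j,\qquad s_j=x^{1-j},\qquad\text{mass }\frac1{(1+h)\delta^j}.$$

For small $\delta$ we have $1/K\le t_j\le s_j\le1$, so (3) holds. Consider the levels $\beta_j=t_0+\delta^j\in(\beta_0,1)$, of which $\beta_n$ is the most lenient.

At each of these levels, the sure points provide a budget between $1-o(1)$ and 1 in (2), and all other points consume budget. At $\beta_j$, the whole of type $j$ consumes exactly 1. The optimal power at $\beta_j$ is thus at least $(1-o(1))W_j$, where

$$W_j=\frac{s_j}{(1+h)\delta^j}.$$

Take a nested family with factor $\rho$, and let $y_j$ be the fraction of type $j$ that it classifies at $\beta_j$. Its power at $\beta_j$ has three sources.

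- The sure points and the types $i<j$ contribute $o(W_j)$.
- Type $j$ contributes $y_jW_j$.
- The types $i>j$ yield at most $s_j/(x\delta^j)$ per unit of budget, so they contribute at most $(1+h)W_j/x$.

Hence $y_j\ge1/\rho-(1+h)/x-o(1)$.

By nestedness, at least a fraction $y_j$ of type $j$ is still classified at $\beta_n$, where it consumes at least $y_jh/(1+h)$. Therefore $\sum_jy_j\le1+1/h$. Summing over $j$ and letting $\delta\to0$ gives

$$\frac1\rho\le\frac{1+1/h}n+\frac{1+h}x\le\frac{(1+1/h)^2}n.$$

Thus $\rho_{Pow}\ge n/(1+1/h)^2$, which is equivalent to $\log\kappa/\log\log\kappa$ as $\kappa\to\infty$. ∎

## Appendix D: Proof of Proposition 4

Work on pairs (hypothesis $i$, data), and let $t=1-\mathrm{Lfdr}_i$. Let $\nu$ have density $a_it$ with respect to the product of the counting measure and the law of the data. With $z$ and $\omega$ as in (16) and $v=b_i/a_i$, the weighted constraint is $\omega$-feasibility and $ETP=\int v\phi\,d\nu$. Lemma 2, with the parameters of Section C.2, gives the upper bound.

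For the lower bound, use the construction of Section C.3 with any $t_0\in(1-\bar\alpha,1)$. For $1\le j\le n$, give hypothesis $j$ the weights $a_j=1$ and $b_j=\kappa x^{1-j}\in[1,\kappa]$. Let $1-\mathrm{Lfdr}_j$ equal $t_j$ with probability proportional to the mass of type $j$, and 0 otherwise. One further hypothesis, with both weights equal to 1, provides the sure points in the same way.

Rejecting when $t=0$ consumes budget and gains nothing, so such rejections can be ignored. The constraints are then those of Section C.3. The gain per unit mass of type $j$ is $b_jt_j=(1+o(1))\kappa t_0s_j$, which is asymptotically proportional to $s_j$. The argument of Section C.3 therefore gives the same lower bound $n/(1+1/h)^2$. ∎
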